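# Convex Chance Constraints under Independent Heavy Tails: Student Coefficients with at Least Two Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The convex reformulation of the constraint $\mathbb P\{|\zeta^\top x|\le1\}\ge1-\epsilon$ rests on the convexity of the reciprocal of this probability, which is known when the law of $\zeta$ is symmetric and $\alpha$-concave with $\alpha\ge-1$. Independent Student coefficients violate this hypothesis for every $\alpha$. We ask whether the conclusion survives and make three contributions. (i) The reciprocal is convex whenever $\zeta$ is a centered Gaussian mixture whose precision matrix has a log-concave law. This covers any number of independent Student coefficients with at least two degrees of freedom, and extends to joint constraints whose rows are conditionally i.i.d. given the precision. In particular, value-at-risk is subadditive on portfolios of such coefficients at every level above $1/2$. (ii) The bound of two is sharp when the number of rows is unrestricted and the degrees of freedom may differ. Moreover, for every $\alpha<0$, two independent symmetric $\alpha$-concave coefficients can produce a nonconvex feasible set. (iii) In the setting of (i), on a compact domain and with an integrable covariance, a sampling scheme computes a $\delta$-optimal, $O(\delta)$-feasible point from $\tilde O(\delta^{-4})$ samples.

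## I. INTRODUCTION

We consider the chance-constrained problem

$$\min_{x\in\mathcal X}\ \{f(x)\mid F(x)\ge1-\epsilon\},\tag{CCP}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\epsilon\in(0,1)$. In the basic case, $F(x)=\mathbb P\{|\zeta^\top x|\le1\}$. Zhang, Shanbhag, Lagoa, and Bardakci [1], building on [2], recast this problem as a monotone inclusion by exploiting the convexity of $1/F$.

Convexity results for random linear inequalities fall broadly into three groups. (i) *Concavity of the joint law.* Symmetric log-concave laws yield convex feasible sets [3], [4], and Bobkov [5] extended this to symmetric $\alpha$-concave laws with $\alpha\ge-1$. (ii) *Closed forms.* For elliptical laws [6], and for independent symmetric stable laws with a common index of at least one (see [7]), the quantile of $\zeta^\top x$ is an explicit norm. Ibragimov [8] obtained related majorization results for i.i.d. convolutions of stable and log-concave laws. (iii) *High-reliability results.* Value-at-risk is asymptotically subadditive for regularly varying risks with a finite mean [9], and various elliptical and skewed models become convex once $\epsilon$ is small enough [10], [11].

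Independent Student coefficients are a standard heavy-tailed model (cf. [12]). They lie outside (i) and, the Cauchy case aside, outside (ii).

**Gap.** Does the convex reformulation of [1] remain valid for independent heavy-tailed coefficients? We know of no result that gives convexity at every risk level even for independent Student coefficients with, say, three degrees of freedom.

Our contributions are as follows.

(I) We prove that $1/F$ is convex for Gaussian mixtures with a log-concave precision (Theorem 1). The result also covers the requirement that at least $k$ of $m$ inequalities hold, when the rows share the precision. It applies to Student coefficients with at least two degrees of freedom, to their linear images, and to Bayesian predictive laws under log-concave priors on the precision.

(II) We show that the bound of two cannot be lowered uniformly over $m$ and over unequal degrees of freedom (Theorem 3). We also show that $\alpha$-concavity of independent marginals is insufficient for every $\alpha<0$ (Proposition 1).

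(III) Under compactness and a moment condition, we give a sampling scheme with a global complexity guarantee (Theorem 4).

Section II collects background. Section III establishes convexity, Section IV determines its limits, and Section V presents the scheme.

## II. PRELIMINARIES

### A. Background

**Definition 1** ($\alpha$-concavity). Let $\alpha<0$. A law with a density on $\mathbb R^n$ is *$\alpha$-concave* if a version $p$ of the density makes $p^{-1/(n-1/\alpha)}$ convex. □

By [13], this is equivalent to the usual Brunn–Minkowski definition. Log-concave laws are $\alpha$-concave for every $\alpha<0$, and the densities of all these laws have convex superlevel sets.

**Definition 2** (Matrix concavity). A map $\Omega$ from a convex set into the symmetric matrices is *concave* if $\theta\mapsto w^\top\Omega(\theta)w$ is concave for every vector $w$. □

We rely on two classical results on marginals.

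**Lemma 1.**

(a) [14] If $\phi:\mathbb R^n\times\mathbb R^l\to[0,\infty)$ is log-concave and $\int\phi(x,\theta)\,d\theta$ is finite for all $x$, then this integral is log-concave in $x$.

(b) [13], [15] If $U:\mathbb R^n\times\mathbb R\to(0,\infty]$ is convex and $I(x)\triangleq\int U(x,s)^{-2}ds$ is finite for all $x$, then $1/I$ is convex. □

Throughout, $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

### B. The reciprocal of the probability

The reformulation in [1] uses the following result.

**Lemma 2** ([5, Lemma 6.2]; see [1, Lemma 2]). If the law of $\zeta$ is symmetric and $\alpha$-concave with $\alpha\ge-1$, then $x\mapsto1/\mathbb P\{|\zeta^\top x|\le1\}$ is convex. □

Two limitations are relevant here.

(a) *Independence.* Products of log-concave laws are log-concave, but heavy tails behave differently. Let $p_1,p_2$ be Student densities, and choose $u_i>0$ with $p_i(u_i)=\eta\,p_i(0)$. As $\eta\downarrow0$, the product density is of order $\eta$ at $(u_1,0)$ and $(0,u_2)$, and of order $\eta^2$ at their midpoint. Hence the product law is not $\alpha$-concave for any $\alpha$.

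(b) *Several rows.* Bobkov's result concerns a single two-sided inequality.

## III. MIXTURES WITH A LOG-CONCAVE PRECISION

### A. Convexity of the reciprocal

We impose the following requirement on the rows $\zeta_1,\dots,\zeta_m\in\mathbb R^n$.

**Assumption 1.** The random vector $\theta$ has a log-concave density $p_\theta$ and takes values in an open convex set $\Theta\subseteq\mathbb R^l$. The map $\Omega$ is concave from $\Theta$ into the positive definite $d\times d$ matrices, and $A\in\mathbb R^{n\times d}$ is fixed. Given $\theta$, the rows are i.i.d. centered Gaussian vectors with covariance $\Sigma(\theta)\triangleq A\,\Omega(\theta)^{-1}A^\top$.

A precision matrix with a log-concave law is the special case in which $\Omega$ is affine. For $1\le k\le m$, define

$$F(x)\triangleq\mathbb P\{\,|\zeta_j^\top x|\le1\text{ for at least }k\text{ indices }j\,\}.\tag{1}$$

The case $m=1$ is the constraint of [1], and $k=m$ is a joint chance constraint.

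**Theorem 1.** Under Assumption 1, $1/F$ is finite and convex on $\mathbb R^n$ for all $1\le k\le m$.

Conditioning on the mixing variable is the standard way to analyze Gaussian mixtures (cf. [16]). By itself it is insufficient here, because convexity of the reciprocal is not preserved under averaging. We instead integrate over the precision *first*, and over a single scalar variable afterwards. Let

$$V(x,\theta)\triangleq x^\top\Sigma(\theta)x,\qquad H(x)\triangleq\mathbb P\{V(x,\theta)\le1\}.$$

**Lemma 3.** Under Assumption 1, $H$ is log-concave.

*Proof.* Since $\Omega(\theta)$ is positive definite,

$$V(x,\theta)=\sup_{w\in\mathbb R^d}\left\{2w^\top A^\top x-w^\top\Omega(\theta)w\right\}.$$

Each function inside the supremum is jointly convex in $(x,\theta)$. Hence $\mathcal C\triangleq\{(x,\theta)\in\mathbb R^n\times\Theta\mid V(x,\theta)\le1\}$ is convex, and $\mathbf 1_{\mathcal C}(x,\theta)p_\theta(\theta)$ is log-concave. Its integral over $\theta$ is $H(x)$, so Lemma 1(a) applies. □

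The next lemma is a form of Ball's theorem [17] (see also [5], [18]). We include a proof because our radial density need not be even or positive at the origin.

**Lemma 4.** Let $H:\mathbb R^n\to[0,1]$ be log-concave, and let $\varrho:(0,\infty)\to[0,\infty)$ be log-concave and integrable. Then the reciprocal of $I(x)\triangleq\int_0^\infty H(rx)\varrho(r)\,dr$ is convex.

*Proof.* The function $U_0(z,r)\triangleq(H(z)\varrho(r))^{-1/2}$ is the exponential of a convex function, so it is convex on $\mathbb R^n\times(0,\infty)$. Define

$$U(x,s)\triangleq s\,U_0(x/s,1/s)\quad\text{for }s>0,$$

and $U(x,s)\triangleq\infty$ otherwise. This is the perspective of $U_0$ restricted to an affine subspace, so it is convex. The substitution $r=1/s$ gives

$$\int U(x,s)^{-2}ds=\int_0^\infty H(x/s)\varrho(1/s)\,\frac{ds}{s^2}=I(x).$$

Lemma 1(b) completes the proof. □

*Proof of Theorem 1.* Let $G_1,\dots,G_m$ be standard normal variables, independent of each other and of $\theta$. For fixed $x$, the vector $(\zeta_j^\top x)_{j\le m}$ has the law of $\sqrt{V(x,\theta)}\,(G_j)_{j\le m}$.

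Let $R$ be the $k$-th smallest of $|G_1|,\dots,|G_m|$. Its density is

$$\varrho(r)=2k\binom mk\,(2\Phi(r)-1)^{k-1}\,(2-2\Phi(r))^{m-k}\,\varphi(r),\qquad r>0.\tag{2}$$

The functions $2\Phi(r)-1=\int_{-r}^r\varphi$ and $1-\Phi(r)=\int_r^\infty\varphi$ are log-concave by Lemma 1(a). Hence so is $\varrho$.

Since $R^2V(x,\theta)=V(Rx,\theta)$ and $R$ is independent of $\theta$,

$$F(x)=\mathbb P\{V(Rx,\theta)\le1\}=\int_0^\infty H(rx)\varrho(r)\,dr.\tag{3}$$

Lemmas 3 and 4 show that $1/F$ is convex. Finally, $F(x)>0$ because $V(x,\theta)$ is finite and $\varrho$ is positive on $(0,\infty)$. □

### B. Consequences

By the *Student model* with degrees of freedom $\nu_1,\dots,\nu_n>0$, we mean

$$\zeta_{j,i}=G_{j,i}\sqrt{\nu_i/S_i},\qquad S_i\sim\chi^2_{\nu_i},\tag{4}$$

where the $G_{j,i}$ are standard normal and all the $G_{j,i}$ and $S_i$ are independent. Each row has independent Student coordinates. Different rows share the variables $S_i$.

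**Corollary 1.** In the Student model with $\min_i\nu_i\ge2$, the function $1/F$ is convex for all $n$, $m$, and $k$.

*Proof.* The density of $S_i$ is proportional to $s^{\nu_i/2-1}e^{-s/2}$, which is log-concave for $\nu_i\ge2$. Take $\theta=(S_i)_i$, $\Omega(\theta)=\operatorname{diag}(S_i/\nu_i)$, and $A=I$. □

**Remark 1.** Assumption 1 is preserved under linear images and, by taking $\Omega$ block diagonal, under independent sums. It therefore covers factor models built from independent Gaussian blocks and multivariate Student blocks with at least two degrees of freedom.

We next treat one-sided inequalities with a nonzero mean and a variable right-hand side.

**Corollary 2.** Suppose Assumption 1 holds and $2^{-m}<p<1$. Then

$$q_p(x)\triangleq\inf\Big\{t\ \Big|\ \mathbb P\big\{\max_j\zeta_j^\top x\le t\big\}\ge p\Big\}$$

is a seminorm. Consequently, for each $\mu\in\mathbb R^n$, the set

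$$\big\{(x,b)\ \big|\ \mathbb P\{(\mu+\zeta_j)^\top x\le b\ \text{ for all }j\}\ge p\big\}$$

is convex. For $m=1$, value-at-risk at any level $p\in(1/2,1)$ is subadditive on the portfolios $(\mu+\zeta_1)^\top x$.

*Proof.* The variable $\max_jG_j$ has the log-concave density $m\Phi^{m-1}\varphi$ and is nonpositive with probability $2^{-m}$. As in (3),

$$\mathbb P\big\{\max_j\zeta_j^\top x\le1\big\}=2^{-m}+\int_0^\infty H(rx)\,m\Phi(r)^{m-1}\varphi(r)\,dr.$$

By Lemmas 3 and 4, the set $\mathcal K_p$ on which this probability is at least $p$ is convex. It is symmetric because $H$ is even, and absorbing because $p<1$.

If $A^\top x\ne0$, then $\mathbb P\{\max_j\zeta_j^\top x\le0\}=2^{-m}<p$, so $q_p(x)=\inf\{t>0\mid x/t\in\mathcal K_p\}$. If $A^\top x=0$, both sides of this identity vanish. Thus $q_p$ is the Minkowski functional of $\mathcal K_p$, hence a seminorm. The set in the statement equals $\{(x,b)\mid\mu^\top x+q_p(x)\le b\}$. □

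Assumption 1 also arises when the covariance must be learned from data.

**Corollary 3.** Let $z_1,\dots,z_N$ be i.i.d. observations from $\mathcal N(0,\Omega^{-1})$. Suppose the prior on $\Omega$ has a log-concave density on the positive definite matrices of some linear subspace, and the posterior is proper. Then Theorem 1 and Corollary 2 hold for the posterior predictive law of $m$ further observations.

*Proof.* The likelihood is proportional to $(\det\Omega)^{N/2}\exp(-\frac12\sum_iz_i^\top\Omega z_i)$, which is log-concave in $\Omega$. Hence so is the posterior. Let $\theta$ be the coordinates of $\Omega$ in the subspace. □

This permits prescribed sparsity patterns, sign constraints, and $\ell_1$-type priors, for which the predictive law need not be elliptical.

We now recover the inclusion of [1]. Let $h\triangleq1/F-1/(1-\epsilon)$, and let $\mathcal N_{\mathcal X}$ denote the normal cone of $\mathcal X$.

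**Theorem 2.** Suppose Assumption 1 holds and $F(\hat x)>1-\epsilon$ for some $\hat x\in\mathcal X$. Then $x$ is a global minimizer of (CCP) if and only if $0\in T(x,\lambda)$ for some $\lambda\ge0$, where

$$T(x,\lambda)\triangleq\{\nabla f(x)+\lambda\,\partial h(x)+\mathcal N_{\mathcal X}(x)\}\times\{-h(x)+\mathcal N_{\mathbb R_+}(\lambda)\}.$$

Moreover, $T$ is monotone.

*Proof.* The constraint is equivalent to $h\le0$, and $h$ is finite and convex by Theorem 1. The first claim is therefore the KKT theorem under Slater's condition.

For $v\in\partial h(x)$, $v'\in\partial h(x')$, and $\lambda,\lambda'\ge0$,

$$\begin{aligned}&(\lambda v-\lambda'v')^\top(x-x')-(\lambda-\lambda')(h(x)-h(x'))\\&\quad=\lambda[h(x')-h(x)-v^\top(x'-x)]+\lambda'[h(x)-h(x')-v'^\top(x-x')]\ge0.\end{aligned}$$

The gradient of $f$ and the normal cones are monotone, which gives the second claim. □

## IV. LIMITS OF CONVEXITY

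### A. Two degrees of freedom are needed

Lemma 2 covers a single Student variable with one degree of freedom or more. One might expect the same threshold in Corollary 1, but this is not the case.

**Theorem 3.** Let $0<\nu<2$. Consider the Student model with $n=2$, $k=m$, and $(\nu_1,\nu_2)=(m,\nu)$. For all sufficiently large $m$, the function $1/F$ is not convex.

Consequently, for $\nu>0$, the reciprocal is convex in every Student model with $\min_i\nu_i\ge\nu$ if and only if $\nu\ge2$.

*Proof.* Write $F_m$ for $F$, and let $a_m\triangleq\sqrt{2\log m}$. As $m\to\infty$, both $\max_j|G_j|/a_m$ and $\nu_1/S_1$ converge to one in probability. For $x_2\ne0$, the variable $x_1^2+x_2^2\nu/S_2$ has no atoms. Therefore (3) gives

$$F_m(x/a_m)\to H_\infty(x)\triangleq\mathbb P\{x_1^2+x_2^2\nu/S_2\le1\}.$$

On the segment $x=(1-y,y)$ with $0<y<1$,

$$H_\infty(x)=\mathbb P\{S_2\ge\nu y/(2-y)\}>0.$$

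Let $\psi(y)\triangleq1/H_\infty(1-y,y)-1$. Then $\psi(0+)=0$. If $\psi$ were convex, we would have $\psi(y)\le2y\,\psi(1/2)$ for $y\le1/2$. However, for some $c>0$ and all small $y$,

$$\psi(y)\ge\mathbb P\{S_2<\nu y/2\}\ge c\,y^{\nu/2}.$$

Since $\nu<2$, the function $\psi$ strictly violates the convexity inequality at some three points. By pointwise convergence, so does $1/F_m(\cdot/a_m)$ for all large $m$. The last claim follows from this and Corollary 1. □

### B. A single row

For the rest of this section, $m=1$. We first show that no $\alpha$-concavity assumption on the marginals, with $\alpha<0$, can replace Assumption 1.

**Proposition 1.** Let $\zeta=(X,Y)$, where $X$ has density $e^{-|u|}/2$ and $Y$ is independent of $X$. In each of the following cases, the set $\{x\mid F(x)\ge1-\epsilon\}$ is nonconvex for some $\epsilon\in(0,1)$.

(a) For a given $\alpha<0$, $Y$ has density $\frac{b-1}2(1+|u|)^{-b}$ with $b\triangleq1-1/\alpha$. Both coordinates are then symmetric and $\alpha$-concave.

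(b) $Y$ is Student with three degrees of freedom.

*Proof.* Let $p_Y$ be the density of $Y$. For $x\in(0,\infty)^2$, the density of $\zeta^\top x$ is continuous, and its value at zero is

$$g(x)=\frac1{x_2}\,\mathbb E\,p_Y\Big(\frac{x_1X}{x_2}\Big)=\frac1{2x_1}\,\mathbb E\,e^{-x_2|Y|/x_1}.$$

Thus $F(x/t)/(2t)\to g(x)$ as $t\downarrow0$.

Suppose all feasible sets are convex. Then $F$ is quasi-concave, and so is $g$. The function $1/g$ is then quasi-convex, positive, and positively homogeneous of degree one, so it is convex on $(0,\infty)^2$.

In case (a), $\mathbb E|X|=1$ and $\mathbb EX^2=2$. As $s\downarrow0$,

$$\frac{p_Y(0)}{g(s,1)}=\frac1{1-bs+b(b+1)s^2+o(s^2)}=1+bs-bs^2+o(s^2).$$

In case (b), $\mathbb E|Y|=2\sqrt3/\pi$ and $\mathbb EY^2=3$, so

$$\frac1{2g(1,s)}=1+\frac{2\sqrt3}\pi s+\Big(\frac{12}{\pi^2}-\frac32\Big)s^2+o(s^2).$$

Both quadratic coefficients are negative. Each function therefore falls below its tangent at $s=0$, contradicting convexity. □

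**Remark 2.** In case (b), $X$ satisfies the hypothesis of Lemma 2 and $Y$ satisfies Assumption 1. Hence an arbitrary independent symmetric log-concave block cannot be added to the model of Theorem 1. Since $X$ is itself a Gaussian mixture, the mixture structure alone is also insufficient.

The threshold of Lemma 2 fails under independence even for a Gaussian and a Cauchy coefficient.

**Proposition 2.** If $\zeta=(G,C)$ has independent standard Gaussian and Cauchy coordinates, then $1/F$ is not convex.

*Proof.* Let $s\downarrow0$. We have $1/F(2s,0)=1+o(s^6)$ and $F(0,2s^3)=1-\frac2\pi\arctan(2s^3)$. Convexity would therefore imply

$$\frac1{F(s,s^3)}\le\frac1{2F(2s,0)}+\frac1{2F(0,2s^3)}=1+\frac2\pi s^3+O(s^6).\tag{5}$$

On the other hand, uniformly in $|u|\le1/2$,

$$\mathbb P\{|u+s^3C|>1\}=\frac1\pi\Big[\arctan\frac{s^3}{1-u}+\arctan\frac{s^3}{1+u}\Big]\ge\frac2\pi s^3(1+u^2)-O(s^9).$$

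Set $u=sG$ and take expectations over the event $|sG|\le1/2$, whose complement has exponentially small probability. This gives

$$\frac1{F(s,s^3)}-1\ge1-F(s,s^3)\ge\frac2\pi s^3+\frac2\pi s^5-O(s^6),$$

which contradicts (5). □

## V. A SWITCHING SAMPLING SCHEME

### A. A smooth integrand

Let $B$ be the distribution function of the density (2), with $B(\infty)=1$. Integrating over $R$ first in (3) gives

$$F(x)=\mathbb E[\tilde F(x,\theta)],\qquad\tilde F(x,\theta)\triangleq B\big(V(x,\theta)^{-1/2}\big)\in[0,1].$$

**Lemma 5.** Suppose Assumption 1 holds and $\mathbb E\|\Sigma(\theta)\|<\infty$. Let $\kappa\triangleq\sup_{r>0}r^2\varrho(r)$. Then $F$ is differentiable, $\nabla F(x)=\mathbb E[\nabla_x\tilde F(x,\theta)]$, and

$$\mathbb E\|\nabla_x\tilde F(x,\theta)\|^2\le\kappa^2\,\mathbb E\|\Sigma(\theta)\|.$$

*Proof.* Since $\varrho$ has Gaussian decay, $\kappa$ is finite and $v\mapsto B(v^{-1/2})$ is $C^1$ on $[0,\infty)$. With $r=V(x,\theta)^{-1/2}$, we have $\nabla_x\tilde F=-r^3\varrho(r)\Sigma(\theta)x$, interpreted as zero when $V(x,\theta)=0$. Moreover, $\|\Sigma(\theta)x\|\le\|\Sigma(\theta)\|^{1/2}/r$. Hence $\|\nabla_x\tilde F\|\le\kappa\|\Sigma(\theta)\|^{1/2}$, and dominated convergence gives the claims. □

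For $m=1$ we have $\kappa<0.6$. In the Student model with all $\nu_i>2$, we have $\mathbb E\|\Sigma(\theta)\|\le\sum_i\nu_i/(\nu_i-2)$.

### B. Complexity

We use the switching rule of Polyak [19], in a stochastic form similar to [20]. The reciprocal enters only the analysis, so it never has to be estimated.

Suppose $\mathcal X$ is compact with diameter $D>0$. Choose positive constants $L$, $M$, and $F_0$ such that $\|\nabla f\|\le L$ and $F\ge F_0$ on $\mathcal X$, and $M^2\ge\kappa^2\,\mathbb E\|\Sigma(\theta)\|$. Let $\Pi_{\mathcal X}$ denote the Euclidean projection.

**Algorithm 1.** Given $x_1\in\mathcal X$, $\delta>0$, and integers $J$ and $N$, repeat the following for $t=1,\dots,J$.

1. Let $\hat F_t$ be the average of $\tilde F(x_t,\cdot)$ over $N$ fresh samples of $\theta$.
2. If $\hat F_t\ge1-\epsilon-2\delta$, record $x_t$ and set $x_{t+1}=\Pi_{\mathcal X}[x_t-\delta L^{-2}\nabla f(x_t)]$.
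3. Otherwise, draw a fresh $\theta_t$ and set $x_{t+1}=\Pi_{\mathcal X}[x_t+\delta F_0M^{-2}\nabla_x\tilde F(x_t,\theta_t)]$.

Return a recorded point $\bar x$ with the smallest objective value.

**Theorem 4.** Suppose the hypotheses of Lemma 5 hold, $\mathcal X$ is compact, and (CCP) is feasible with optimal value $f^*$. For $\eta\in(0,1)$, let

$$\Delta\triangleq\delta^2\min\Big\{\frac1{L^2},\frac{F_0^2}{M^2}\Big\},\qquad J\triangleq\Big\lceil\frac{2D^2}\Delta\Big\rceil\Big\lceil\log_2\frac2\eta\Big\rceil,\qquad N\triangleq\Big\lceil\frac{\log(4J/\eta)}{2\delta^2}\Big\rceil.$$

With probability at least $1-\eta$, Algorithm 1 returns a point satisfying

$$f(\bar x)\le f^*+\delta,\qquad F(\bar x)\ge1-\epsilon-3\delta.$$

It uses at most $J(N+1)=\tilde O(\delta^{-4})$ samples.

*Proof.* Let $x^*$ be a minimizer and $d_t\triangleq\|x_t-x^*\|^2$. Let $\tau$ be the first $t$ at which either $|\hat F_t-F(x_t)|>\delta$, or $x_t$ is recorded with $f(x_t)\le f^*+\delta$. Condition on the history up to and including $\hat F_t$, and suppose $t<\tau$.

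In step 2, we have $\nabla f(x_t)^\top(x_t-x^*)\ge\delta$. Nonexpansivity of the projection gives $d_{t+1}\le d_t-\delta^2/L^2$.

In step 3, we have $F(x_t)<1-\epsilon-\delta\le F(x^*)-\delta$. The tangent inequality for the convex function $1/F$ gives

$$\nabla F(x_t)^\top(x^*-x_t)\ge\frac{F(x_t)}{F(x^*)}\big(F(x^*)-F(x_t)\big)\ge F_0\delta.$$

By Lemma 5, the conditional expectation of $d_{t+1}$ is at most $d_t-\delta^2F_0^2/M^2$.

Combining the two cases,

$$\mathbb E[d_{t+1}\mathbf 1_{\tau>t+1}]\le\mathbb E[d_t\mathbf 1_{\tau>t}]-\Delta\,\mathbb P\{\tau>t\}.$$

Summing over $t\le J_0\triangleq\lceil2D^2/\Delta\rceil$ yields $\mathbb P\{\tau>J_0\}\le1/2$. The same argument applies conditionally to each later block of $J_0$ iterations, so $\mathbb P\{\tau>J\}\le\eta/2$.

By Hoeffding's inequality, all $J$ estimates are accurate to within $\delta$ with probability at least $1-\eta/2$. When this holds and $\tau\le J$, some recorded point has objective value at most $f^*+\delta$, and every recorded point satisfies $F\ge1-\epsilon-3\delta$. □

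## VI. CONCLUDING REMARKS

The convex reformulation of [1] does not extend to arbitrary independent heavy-tailed coefficients. It does extend to Student coefficients with at least two degrees of freedom, and more generally to Gaussian mixtures with a log-concave precision. For these laws it holds at every risk level, in every dimension, and for any number of rows that share the precision.

Our sharpness result concerns the convexity of $1/F$, and it uses many rows and unequal degrees of freedom. When the smallest degree of freedom lies in $(1,2)$, we do not determine which single-row or equal-degree Student models have a convex reciprocal. Nor do we decide whether Student feasible sets always remain convex when it lies in $[1,2)$.
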